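# Subsampling MCMC Without Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling accelerates exact Markov chain Monte Carlo (MCMC) on $n$ datapoints when the posterior is nearly Gaussian. Bardenet, Doucet, and Holmes (2017) posed the challenge of obtaining such gains when the Bernstein–von Mises approximation is poor. We meet this challenge for Lipschitz models satisfying the usual entropy and prior mass conditions for root-$n$ contraction in a Hellinger-type distance. If full-data random-walk Metropolis with step size $O(n^{-1/2})$ has relaxation time $T$, our sampler lowers the cost of an effective sample from $nT$ to $O(n+T\log^2 n)$ likelihood evaluations. The sampler preserves the posterior exactly for every dataset, and the guarantee requires no identifiability, convexity, or derivatives. We verify its conditions for analytic singular models, including overfitted Gaussian mixtures, and for quantile regression with tanh networks and certain ReLU networks.

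## 1 Introduction

A Metropolis–Hastings chain targeting a posterior evaluates all $n$ likelihood terms to decide on a single move. Approximate methods base the decision on a subsample and accept some bias [13, 25]. Exact methods avoid the bias, and the best of them need only $O(1)$ terms per step [4, 8, 18]. They achieve this with Taylor expansions about a point estimate, which are accurate when a smooth posterior concentrates within $O(n^{-1/2})$ of that estimate.

Many posteriors in machine learning do not concentrate in this way. In mixtures, low-rank factorizations, and neural networks, distant parameters describe the same distribution, and the posterior spreads along thin ridges. A random walk with steps of size $n^{-1/2}$ needs order $n$ steps to traverse a ridge, so an effective sample costs at least order $n^2$ evaluations. Bardenet, Doucet, and Holmes [2] left as an open challenge the design of subsampling methods that perform well when the Gaussian approximation fails.

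We show that concentration of the *likelihood terms* is enough, even when the parameter does not concentrate. Our sampler is guided by a randomized discrepancy between the current terms and those of a point estimate. This discrepancy is a poor approximation to the log-likelihood, but it bounds the log-likelihood on one side, and it can be updated along a reversible chain with $O(\log^2 n)$ evaluations per step. Occasional full passes restore exactness without slowing mixing.

Section 2 defines our measure of cost, and Section 3 presents the sampler. Section 4 states its guarantees, Section 5 applies them to singular and nonsmooth models, and Section 6 discusses limitations. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mu g=\int g\,d\mu$, and $|\mu|$ for the total mass of a measure. For a data distribution $P$, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $N_{[]}(u,\mathcal F)$ is the least number of brackets of $L^2(P)$ width $u$ that cover $\mathcal F$. The constant $C$ may change from line to line.

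## 2 Measuring Sampler Cost

Let $\Pi$ be a prior on a bounded set $\Theta\subset\mathbb R^d$, rescaled to have diameter at most $1$. The target is
$$\pi(d\theta)\propto e^{-U(\theta)}\,\Pi(d\theta),\qquad U=\sum_{l=1}^n f_l .$$
Each loss $f_l$ is $G_l$-Lipschitz for a known $G_l>0$. We set $\Gamma^2=\sum_l G_l^2$ and enlarge the $G_l$ if needed so that $\Gamma\ge2$. An *evaluation* computes one $f_l$ at one point.

Fix a proposal kernel $Q$ that performs no evaluations and satisfies $\int\|y-x\|^2Q(x,dy)\le h^2$ for all $x$. The main example is a random walk with $h\asymp n^{-1/2}$. Let $M_W$ be the Metropolis–Hastings kernel with proposal $Q$ and target proportional to $e^{-W}\Pi$. Proposals outside $\Theta$ are rejected. Our benchmark is the full-data chain $M=M_U$.

For a $\pi$-reversible kernel $K$, we track three quantities.

- The *relaxation time* $T(K)$ is the least $T$ such that $\mathrm{Var}_\pi(g)\le T\langle g,(I-K)g\rangle_\pi$ for all $g\in L^2(\pi)$.
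- The *asymptotic variance* of stationary averages of $\varphi\in L^2(\pi)$ is $\sigma^2(\varphi,K)$. Its supremum over $\varphi$ of unit variance is $2T(K)-1$.
- The *cost*, $\mathrm{cost}(K)$, is the expected number of evaluations in one transition started from $\pi$.

Thus $\mathrm{cost}(K)\,T(K)$ is the price of an effective sample, and the benchmark pays $n$ evaluations per proposal for $T(M)$ steps. We seek a kernel that *(i)* preserves $\pi$ for every dataset, *(ii)* pays much less than $nT(M)$ when $T(M)$ is large, and *(iii)* needs only a point estimate and one pass over the data to set up. The last requirement excludes tabulating $U$ in advance.

## 3 The Lazy Discrepancy Sampler

Fix an *anchor* $\hat\theta\in\Theta$, such as an approximate minimizer of $U$, and store the values $f_l(\hat\theta)$. Define the centered potential $V=U-U(\hat\theta)$ and the *loss discrepancy* $D$ by
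$$D(\theta)^2=\sum_{l=1}^n v_l(\theta)^2,\qquad v_l(\theta)=\min\{|f_l(\theta)-f_l(\hat\theta)|,1\}.$$
The function $D$ is $\Gamma$-Lipschitz. The sum defining $V$ is small on the posterior only because its terms cancel, which makes it hard to subsample. The terms of $D^2$ are nonnegative, so no cancellation has to be resolved.

### 3.1 A rounded discrepancy

Fix a positive integer $\beta$, and draw $u_1,\dots,u_n$ independently and uniformly from $[0,1)$, once and for all. Give datapoint $l$ the *marks* $t_{li}=\sqrt{(i-u_l)/\beta}$ for $i\in[\beta]$. The number of marks at or below $v_l(\theta)$ is
$$N_l(\theta)=\lfloor\beta v_l(\theta)^2+u_l\rfloor .$$
For parameters $c\in(0,1]$ and $b\ge0$, define the *rounded discrepancy* and the surrogate potential
$$S=\frac1\beta\sum_{l=1}^n N_l,\qquad \tilde V=c\,(S/2-1)-b .$$

### 3.2 Lazy evaluation

The *margin* $s_l(\theta)=\min_i|v_l(\theta)-t_{li}|/G_l$ certifies that $N_l(\theta')=N_l(\theta)$ whenever $\|\theta'-\theta\|<s_l(\theta)$. Datapoints with large margins can therefore be ignored for a long time.

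Let $J=\lceil\log_2\Gamma\rceil$ and $r_j=2^j/\Gamma$. We maintain centers $z_0,\dots,z_J$, nested lists $L_0\subseteq\dots\subseteq L_J\subseteq L_{J+1}=[n]$, and a stored count for every datapoint. To *initialize at* $x$, evaluate all losses at $x$, store the counts, and set $z_j=x$ and $L_j=\{l:s_l(x)\le r_j\}$ for $j\le J$. To *query* $y\in\Theta$:

1. Let the *level* $j$ be the largest index with $\|y-z_j\|>r_j$, or $-1$ if there is none. Since $r_J\ge1$, we have $j<J$.
2. Evaluate $f_l(y)$ for $l\in L_{j+1}$. Update those stored counts and the running total.
3. For $0\le i\le j$, set $z_i=y$ and $L_i=\{l\in L_{j+1}:s_l(y)\le r_i\}$.

After a query, each $l\in L_{i+1}\setminus L_i$ has stored count $N_l(z_i)$ and satisfies $s_l(z_i)>r_i\ge\|y-z_i\|$. Each $l\in L_0$ has just been evaluated at $y$. The running total therefore equals $\beta S(y)$ exactly.

### 3.3 Restoring exactness

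Let $\omega=\min\{1,e^{\tilde V-V}\}$ and $\zeta=\max\{1,e^{\tilde V-V}\}$, and fix a mean segment length $k>0$.

> **Algorithm 1: One transition of the lazy discrepancy sampler (LDS)**
>
> **Input:** current state $x$. Set $y\leftarrow x$.
>
> 1. Initialize the lists at $y$. Draw $N$ from the geometric distribution on $\{0,1,\dots\}$ with mean $k$.
> 2. Advance $y$ by $N$ steps of $M_{\tilde V}$, querying each proposal that lies in $\Theta$.
> 3. Compute $V(y)$ with a full pass. With probability $1-\omega(y)$, return to step 1.
>
> **Output:** $y$ with probability $\min\{1,\zeta(y)/\zeta(x)\}$, and $x$ otherwise.

We call one execution of steps 1–3 a *segment* and write $K$ for the resulting kernel. Appendix A establishes requirement *(i)*.

**Proposition 1 (LDS is exact).** *For every dataset, anchor, draw of $(u_l)$, and choice of $(c,b,\beta,k)$, Algorithm 1 terminates almost surely and $K$ is $\pi$-reversible.*

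**Related work.** The guarantees for Taylor control variates in [4, 8, 18] use smoothness and root-$n$ concentration of the parameter. Firefly Monte Carlo [16] needs tight, model-specific likelihood bounds, and polynomial summaries [11] need smooth losses. TunaMH [24] handles Lipschitz losses, but retaining a constant fraction of the spectral gap takes batches of order $n^2h^2+nh$, which is order $n$ at our step size. For losses with Lipschitz gradients, finite-sum samplers [6, 14] use $\tilde O(n+T\sqrt n)$ evaluations in fixed dimension, with a condition number in the role of $T$. Johndrow, Pillai, and Smith [12] show that a broad class of subsampling chains must pay order $n/\log n$ per effective sample even for generalized linear models.

Several of our tools are classical. Running a surrogate chain between exact corrections appears in [7, 15]. Thinning a chain by rejection is studied in [1], and our last step is Tierney's correction for an imperfect envelope [19]. The lists adapt Verlet lists [22] and kinetic data structures [3]. The proofs use the Lyons–Zheng martingale decomposition as in [17] and the midpoint criterion of Birgé and Massart [5]. Our contribution is the rounded discrepancy, together with the proof that it yields a posterior envelope that is both tight and cheap to maintain.

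## 4 Efficiency Guarantees

We establish requirement *(ii)* in three steps, which Theorem 5 combines.

1. Theorem 2: if $\tilde V\le V$, one LDS transition is worth $k$ full-data steps.
2. Theorem 3: if $V$ grows like $D^2$, then $\tilde V\le V$ and surrogate steps are cheap.
3. Theorem 4: for typical data, $V$ grows like $D^2$ and few segments are needed.

### 4.1 Preserving mixing

The first result, proved in Appendix B, needs only a one-sided comparison of the potentials. It places no restriction on the shape of $\pi$.

**Theorem 2 (Domination preserves mixing).** *If $\tilde V\le V$ on $\Theta$, then $0\preceq K\preceq(I+k(I-M))^{-1}$ on $L^2(\pi)$. Consequently, for all $\varphi\in L^2(\pi)$,*
$$T(K)\le1+\frac{T(M)}k,\qquad \sigma^2(\varphi,K)\le\mathrm{Var}_\pi(\varphi)+\frac{\sigma^2(\varphi,M)+\mathrm{Var}_\pi(\varphi)}k .$$

### 4.2 Bounding the number of evaluations

Where $D$ is bounded, the list $L_j$ holds $O(\beta4^j)$ datapoints. A reversible chain moves diffusively, so with steps of size $1/\Gamma$ it travels a distance $r_j$ only about once in $4^j$ steps. Each level thus costs $O(\beta)$ evaluations per step. Appendix C turns this reasoning into a bound for any fixed dataset.

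**Theorem 3 (Lazy evaluation is cheap).** *Suppose that*
$$V\ge cD^2-b\quad\text{on }\Theta. \tag{1}$$
*For $\delta\in(0,1)$, set $\beta=\lceil8(d+1)\log(9\Gamma)+8\log(1/\delta)\rceil$ and*
$$\kappa=\frac{\int e^{\,b-cD^2/8}\,d\Pi}{\int e^{-V}\,d\Pi},\qquad m=\beta\big((1+\Gamma^2h^2)\log\Gamma+1/c\big).$$
*With probability at least $1-\delta$ over $(u_l)$, we have $\tilde V\le V$ and $\mathrm{cost}(K)\le C\kappa\,(n+km)$, where $C$ is universal.*

### 4.3 Guarantees for typical data

Now let $f_l(\theta)=f(\theta;Y_l)$ for independent $Y_l\sim P$. Fix $\theta^*\in\Theta$, and write $w_\theta=f(\theta;\cdot)-f(\theta^*;\cdot)$ for the excess loss.

**Assumption A.** There are $\eta\in(0,1]$ and $\Lambda\ge1$ such that the following hold with $\epsilon=\sqrt{\Lambda/n}$ and $q_\theta=e^{-\eta w_\theta/2}$.

- **(A.1)** *Central condition.* $Pq_\theta^2\le1$ for all $\theta\in\Theta$.
- **(A.2)** *Local entropy.* For $\mathcal F_r=\{q_\theta:\|q_\theta-1\|_2\le r\}$ and all $r\ge\epsilon$,
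$$\int_0^r\sqrt{1+\log N_{[]}(u,\mathcal F_r)}\,du\le r\sqrt\Lambda .$$
- **(A.3)** *Prior mass.* Let $\rho(\theta)^2=P\min\{w_\theta^2,1\}$ and $B=\{\theta:Pw_\theta\le\epsilon^2,\ Pw_\theta^2\le\epsilon^2\}$. For all $t\ge1$,
$$\Pi(\rho\le t\epsilon)\le(et)^\Lambda\,\Pi(B).$$

Condition (A.1), from [9], holds with $\eta=1$ for every well-specified likelihood and also allows some misspecification. For a well-specified model with positive densities, $\|q_\theta-1\|_2$ is then the Hellinger distance to the truth. Conditions (A.2) and (A.3) are versions of the standard hypotheses for posterior contraction at rate $\epsilon$ [10]. The parametric rate corresponds to $\Lambda=O(1)$. None of the conditions involves the distance from $\theta$ to $\theta^*$.

**Theorem 4 (Typical posteriors are dominated).** *Under Assumption A, for each $\delta\in(0,1)$ there are $C_1,C_2$ depending only on $(\eta,\delta)$ with the following property. Set $c=\eta/10$ and $b=C_1\Lambda$. With probability at least $1-\delta$, every anchor with $U(\hat\theta)\le U(\theta^*)+\Lambda$ satisfies (1) and $\kappa\le e^{C_2\Lambda}$.*

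Any point within $\Lambda$ of minimizing $U$ is a valid anchor. We prove Theorem 4 in Appendix D and deduce our main result in Appendix E.

**Theorem 5 (Data size and mixing time add).** *Let $n\ge2$ and suppose Assumption A holds. Suppose that $f(\cdot;y)$ is $G(y)$-Lipschitz with $PG^2\le A$, and that $nh^2\le A$. Take $G_l=G(Y_l)+2$, choose $(\hat\theta,c,b)$ as in Theorem 4 and $(\beta,m)$ as in Theorem 3, and set $k=n/m$. With probability at least $1-3\delta$,*
$$\mathrm{cost}(K)\,T(K)\le e^{C\Lambda}\big(n+T(M)\log^2n\big),$$
*and, for all $\varphi\in L^2(\pi)$,*
$$\mathrm{cost}(K)\,\sigma^2(\varphi,K)\le e^{C\Lambda}\big(n\,\mathrm{Var}_\pi(\varphi)+\sigma^2(\varphi,M)\log^2n\big).$$
*Here $C$ depends only on $(\eta,\delta,d,A)$.*

For $\Lambda=O(1)$, the gain over $nT(M)$ is at least of order $\min\{T(M),\,n/\log^2n\}$. Applying the definition of $T(M)$ to the coordinate functions and summing gives
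$$T(M)\ge\frac{2\,\mathrm{tr}\,\mathrm{Cov}_\pi(\theta)}{h^2}\ge\frac{2n}{A}\,\mathrm{tr}\,\mathrm{Cov}_\pi(\theta).$$
The gain therefore grows as the posterior variance departs from the Bernstein–von Mises order $1/n$. It reaches $n/\log^2n$ whenever that variance stays bounded away from zero. The second bound remains informative when $T(M)$ is huge for reasons irrelevant to $\varphi$, such as label switching.

## 5 Examples

In this section the model is fixed as $n$ grows. The set $\Theta$ is a compact convex polytope with nonempty interior, and the prior density is bounded above and away from zero on $\Theta$.

**Analytic likelihoods.** Let $f(\theta;y)=-\log p_\theta(y)$ for positive densities $p_\theta$, and let $P$ have density $p_{\theta^*}$. Call the model *analytic* if there is $F\ge1$ with $PF^4<\infty$ such that $p_\theta/p_{\theta^*}\ge1/F$ on $\Theta$ and $\theta\mapsto p_\theta/(Fp_{\theta^*})$ extends real-analytically, in supremum norm, to a neighborhood of $\Theta$. Gaussian location mixtures with bounded means qualify, with $F(y)=e^{C(1+\|y\|)}$, however many components are redundant.

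**Quantile regression.** Let $Y=(X,Z)$ and $\tau\in(0,1)$, and use the nonsmooth loss
$$f(\theta;Y)=(Z-g_\theta(X))\big(\tau-\mathbf 1\{Z<g_\theta(X)\}\big).$$
Assume that, given $X$, the noise $Z-g_{\theta^*}(X)$ has $\tau$-quantile zero and a density that is uniformly bounded above and uniformly bounded away from zero near the origin. The noise law is otherwise arbitrary.

**Proposition 6 (Singular and nonsmooth models).** *Assumption A holds with fixed $\eta$, and $PG^2<\infty$, in each case below.*

1. *Analytic likelihoods, with $\Lambda=O(1)$.*
2. *Quantile regression with $\theta\mapsto g_\theta$ real-analytic in supremum norm near $\Theta$, with $\Lambda=O(1)$. This includes overparameterized tanh networks and low-rank factorizations on bounded inputs.*
3. *Quantile regression with $g_\theta(x)=\sum_{j=1}^{H}a_j(b_j^\top x)_+$, with $\Lambda=O(1)$. Here $X$ is uniform on the unit ball of $\mathbb R^p$, $\theta^*$ is interior to $\Theta$, the $a_j^*$ are nonzero, and the $b_j^*$ are linearly independent.*
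4. *Quantile regression with a redundant hinge $g_\theta(x)=a(x-1+t)_+$, with $\Lambda=O(\log\log n)$. Here $(a,t)\in[-1,1]\times[0,1]$, $X$ is uniform on $[0,1]$, and $g_{\theta^*}=0$.*

The proof is in Appendix F. An effective sample thus costs $O(n+T(M)\log^2n)$ evaluations in the first three cases and $(n+T(M))\,\mathrm{polylog}(n)$ in the fourth.

## 6 Discussion and Future Work

Exact subsampling does not depend on asymptotic normality. When the likelihood terms concentrate at the parametric rate, the data size and the mixing time contribute additively to the cost, up to logarithms.

The result has three main limitations. First, the factor $e^{C\Lambda}$ is constant in $n$ for the first three examples but is typically exponential in the model's effective dimension. It gives no useful bound when $\Lambda$ is a large multiple of $\log n$, and we make no claim for general overparameterized ReLU networks. Second, the cost excludes finding the anchor and is measured at stationarity. From an initial law with density at most $W$ relative to $\pi$, each transition costs at most $W\,\mathrm{cost}(K)$ in expectation, but cold starts remain to be analyzed. Third, the benchmark uses proposals that do not read the data, so a comparison with gradient-based chains is open.

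## A Proof of Proposition 1: LDS is exact

Throughout Appendices A–C, we use the unnormalized measures $\mu=e^{-V}\Pi$ and $\nu=e^{-\tilde V}\Pi$. Both potentials are bounded, so these measures have the same $L^2$ space and $\inf\omega>0$. In particular, the loop terminates almost surely.

One segment moves according to
$$R=\sum_{i\ge0}\frac{k^i}{(k+1)^{i+1}}M_{\tilde V}^i=\big(I+k(I-M_{\tilde V})\big)^{-1},$$
which is self-adjoint on $L^2(\nu)$. Regarding $\omega$ as a multiplication operator, the state at which the loop stops has kernel
$$K_0=\sum_{i\ge0}\big(R(1-\omega)\big)^iR\,\omega. \tag{2}$$
Each term of $\omega K_0$ is a palindromic product of self-adjoint operators on $L^2(\nu)$. Hence $K_0$ is reversible for $\omega\nu$. Since $\mu=\zeta\omega\nu$, the output step is the Metropolis–Hastings correction of $K_0$ for the target $\mu$. ∎

## B Proof of Theorem 2: Domination preserves mixing

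If $\tilde V\le V$, then $\zeta=1$, $K=K_0$, and $\mu=\omega\nu\le\nu$. The Dirichlet form of a Metropolis–Hastings kernel is [20]
$$\mathcal E_\nu(g):=\langle g,(I-M_{\tilde V})g\rangle_\nu=\frac12\iint(g(x)-g(y))^2\,\big[\nu(dx)Q(x,dy)\wedge\nu(dy)Q(y,dx)\big].$$
The same formula with $\mu$ gives $\mathcal E_\mu(g):=\langle g,(I-M)g\rangle_\mu$. Therefore $\mathcal E_\nu\ge\mathcal E_\mu$.

Fix $\varphi\in L^2(\pi)$. By (2), $g=K\varphi$ satisfies $g=R(\omega\varphi+(1-\omega)g)$, or equivalently
$$\big(\omega+k(I-M_{\tilde V})\big)g=\omega\varphi .$$
This is the first-order condition for the first supremum below, so
$$\begin{aligned}\langle\varphi,K\varphi\rangle_\mu&=\sup_g\big\{2\langle\varphi,g\rangle_\mu-\langle g,g\rangle_\mu-k\mathcal E_\nu(g)\big\}\\&\le\sup_g\big\{2\langle\varphi,g\rangle_\mu-\langle g,g\rangle_\mu-k\mathcal E_\mu(g)\big\}=\langle\varphi,R_M\varphi\rangle_\mu ,\end{aligned}$$
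where $R_M=(I+k(I-M))^{-1}$. Taking $g=0$ shows that $K\succeq0$.

On centered functions, $R_M\preceq(1+k/T(M))^{-1}I$, which gives the bound on $T(K)$. For centered $\varphi$ and any $\pi$-reversible kernel $K'$, the spectral theorem gives
$$\sigma^2(\varphi,K')=2\langle\varphi,(I-K')^{-1}\varphi\rangle_\pi-\mathrm{Var}_\pi(\varphi).$$
The possibly infinite inner product equals $\sup_g\{2\langle\varphi,g\rangle_\pi-\langle g,(I-K')g\rangle_\pi\}$, which is increasing in $K'$. The variance bound now follows from $K\preceq R_M$ and $(I-R_M)^{-1}=I+k^{-1}(I-M)^{-1}$. ∎

## C Proof of Theorem 3: Lazy evaluation is cheap

All constants in this appendix are universal. We use two lemmas, proved in Appendices C.1 and C.2.

**Lemma 7 (Uniform rounding bounds).** *With probability at least $1-\delta$, for all $\theta\in\Theta$ and $0\le j\le J$,*
$$\big|\sqrt{S(\theta)}-D(\theta)\big|\le1\qquad\text{and}\qquad\#\{l:s_l(\theta)\le r_j\}\le C\beta\big(4^j+D(\theta)^2\big).$$

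**Lemma 8 (Reversible chains make few long excursions).** *Let $X_0,\dots,X_N$ be a stationary reversible chain in $\mathbb R^d$ with $\mathbb E\|X_1-X_0\|^2\le h^2$. The largest number of disjoint time intervals $(s,t]$ with $\|X_t-X_s\|>r$ has expectation at most $40Nh^2/r^2$.*

Fix $(u_l)$ in the event of Lemma 7.

**Comparing the potentials.** Lemma 7 gives $D^2/2-1\le S\le2D^2+2$. Together with (1) and $c\le1$, this yields
$$cD^2/4-3/2-b\le\tilde V\le cD^2-b\le V.$$
Since $xe^{-cx/8}\le8/c$ for $x\ge0$, we obtain
$$|\nu|\le C\kappa|\mu|,\qquad\int D^2\,d\nu\le C\kappa|\mu|/c. \tag{3}$$

**Reducing to one stationary segment.** Start Algorithm 1 from $\pi=\omega\nu/|\mu|$, and let $\mathcal A=(1-\omega)R$. As $R$ is self-adjoint, the starting point of segment $i+1$, on the event that this segment occurs, has density $\mathcal A^i\omega/|\mu|$ with respect to $\nu$. Because $\omega=1-\mathcal A1$ and $\inf\omega>0$, the series $\sum_{i\ge0}\mathcal A^i\omega$ telescopes to $1$. This gives Kac's formula: with $\bar\nu=\nu/|\nu|$,
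$$\mathrm{cost}(K)\le\frac{|\nu|}{|\mu|}\Big(2n+\mathbb E_{\bar\nu}[\text{evaluations made by the queries of one segment}]\Big). \tag{4}$$
The term $2n$ covers the passes in steps 1 and 3. These also supply $\zeta(x)$ and $\zeta(y)$.

**Bounding one query.** A query $y$ of level $j$ makes $|L_{j+1}|$ evaluations. Every $l\in L_{j+1}$ has $s_l(z_{j+1})\le r_{j+1}$. Moreover, $\|y-z_{j+1}\|\le r_{j+1}$, so $D(z_{j+1})\le D(y)+2^{j+1}$. By Lemma 7,
$$|L_{j+1}|\le C\beta\big(4^{j+1}+D(y)^2\big). \tag{5}$$

**Counting queries at each level.** Condition on $N$. Let $X_0\sim\bar\nu,X_1,\dots,X_N$ be the states, and let $X_t'$ be the proposal made from $X_{t-1}$. Put $X'_0=X_{-1}=X_0$.

If the query at time $t$ has level $j\ge0$, then $\|X'_t-X'_s\|>r_j$, where $s<t$ is the last time $z_j$ was set. For fixed $j$ these intervals $(s,t]$ are disjoint. For each of them, one of
$$\|X'_t-X_{t-1}\|,\qquad\|X'_s-X_{s-1}\|,\qquad\|X_{t-1}-X_{s-1}\|$$
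exceeds $r_j/3$. Markov's inequality handles the first two cases and Lemma 8 the third. The expected number of level-$j$ queries is therefore at most
$$(9+9+360)\,Nh^2/r_j^2=378\,N\Gamma^2h^2\,4^{-j}.$$

**Summing.** For a proposal in $\Theta$, we have $D(X_t')^2\le2D(X_{t-1})^2+2\Gamma^2\|X'_t-X_{t-1}\|^2$. Sum (5) over all queries and use $J\le C\log\Gamma$ and $\mathbb EN=k$. The expectation in (4) is then at most
$$Ck\beta\big((1+\Gamma^2h^2)\log\Gamma+\bar\nu D^2\big).$$
Substituting into (4) and applying (3) completes the proof. ∎

### C.1 Proof of Lemma 7: Uniform rounding bounds

Set $x=(d+1)\log(9\Gamma)+\log(1/\delta)$, so that $\beta\ge8x$. If $W$ is a sum of independent Bernoulli variables with total mean $a$, the Chernoff bounds
$$\mathbb P\big(W>a+\sqrt{2ax}+x\big)\le e^{-x},\qquad\mathbb P\big(W<a-\sqrt{2ax}\big)\le e^{-x}$$
show that each of the following fails with probability at most $e^{-x}$:
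$$\sqrt W\le\sqrt a+\sqrt x,\qquad\sqrt W\ge\sqrt a-\sqrt{2x}. \tag{6}$$
Let $r=1/(4\Gamma)$ and choose an $r$-net in $\Theta$ with at most $(9\Gamma)^d$ points. Fix a net point $\theta'$, and consider all $\theta\in\Theta$ with $\|\theta-\theta'\|\le r$.

Let $v_l^\pm$ be $v_l(\theta')\pm G_lr$, clipped to $[0,1]$. Then $v_l^-\le v_l(\theta)\le v_l^+$ and $\big|\|v^\pm\|-D(\theta)\big|\le2\Gamma r=1/2$. The variables
$$W^\pm=\sum_l\lfloor\beta(v_l^\pm)^2+u_l\rfloor$$
bracket $\beta S(\theta)$. They are sums of independent, possibly degenerate, Bernoulli variables with total means $\beta\|v^\pm\|^2$. Applying (6) with $\sqrt{2x/\beta}\le1/2$ gives the first claim.

Margins are $1$-Lipschitz, so $s_l(\theta)\le r_j$ implies $s_l(\theta')\le2r_j$. Each $\beta t_{li}^2$ is uniform on $(i-1,i]$. Hence the expected number of marks of datapoint $l$ within distance $s$ of a point $v\ge0$ is at most
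$$\beta\big((v+s)^2-(v-s)_+^2\big)\le4\beta s(v+s).$$
Taking $s=2G_lr_j$ and applying Cauchy–Schwarz,
$$\mathbb E\,\#\{l:s_l(\theta')\le2r_j\}\le8\beta\,2^jD(\theta')+16\beta\,4^j .$$
By (6), the count is at most twice its mean plus $2x$. The second claim follows from $D(\theta')\le D(\theta)+1/4$.

We used $J+3\le9\Gamma$ events per net point, so the total failure probability is at most $(9\Gamma)^{d+1}e^{-x}=\delta$. ∎

### C.2 Proof of Lemma 8: Reversible chains make few long excursions

First let $(Z_t)_{t\le N}$ be a square-integrable martingale in $\mathbb R^d$. Set $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|Z_t-Z_{\tau_i}\|>r/4$. Every interval $(s,t]$ with $\|Z_t-Z_s\|>r/2$ contains some $\tau_i$ with $i\ge1$. By orthogonality of the stopped increments, the largest number of disjoint such intervals has expectation at most $16\,\mathbb E\|Z_N-Z_0\|^2/r^2$.

Now let $\psi(x)=\mathbb E[X_1-X_0\mid X_0=x]$, and define
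$$\Delta_i=X_{i+1}-X_i-\psi(X_i),\qquad\Delta_i'=X_i-X_{i+1}-\psi(X_{i+1}).$$
The $\Delta_i$ are martingale differences. By reversibility, so are the $\Delta'_i$ in reverse time. Each of $\Delta_i$, $\Delta_i'$, and $\psi(X_i)$ has second moment at most $h^2$, and
$$2(X_t-X_s)=\sum_{i=s}^{t-1}\Delta_i-\sum_{i=s}^{t-1}\Delta'_i-\psi(X_t)+\psi(X_s).$$
If $\|X_t-X_s\|>r$, one of these four terms has norm above $r/2$. Each sum accounts for at most $16Nh^2/r^2$ intervals in expectation. By Markov's inequality, each endpoint term accounts for at most $4Nh^2/r^2$. ∎

## D Proof of Theorem 4: Typical posteriors are dominated

Let $\chi(q)=\sqrt{(1+q^2)/2}$ for $q\ge0$, and define
$$\lambda_\theta=\log\chi(q_\theta),\qquad Z=\sup_{\theta\in\Theta}\sum_l\lambda_\theta(Y_l).$$
Since $\lambda_{\theta^*}=0$, we have $Z\ge0$. Appendix D.1 proves the following lemma.

**Lemma 9 (The midpoint criterion is bounded).** *Under (A.1) and (A.2), $\mathbb P(Z>x\Lambda)\le C/\sqrt x$ for all $x\ge1$, with $C$ universal.*

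**Domination.** The definition of $\lambda_\theta$ rearranges to
$$w_\theta=\frac2\eta\log\cosh\frac{\eta w_\theta}2-\frac4\eta\lambda_\theta .$$
The function $\log\cosh t$ increases in $|t|$ and is at least $0.4\,t^2$ for $|t|\le1/2$. With $D_*(\theta)^2=\sum_l\min\{w_\theta(Y_l)^2,1\}$, it follows that
$$U(\theta)-U(\theta^*)\ge\frac\eta5D_*(\theta)^2-\frac{4Z}\eta. \tag{7}$$

Put $b_0=\Lambda+4Z/\eta$. Applying (7) at the anchor gives $\frac\eta5D_*(\hat\theta)^2\le b_0$. Since $\min\{|s-t|,1\}$ is a metric on $\mathbb R$, we also have $|D-D_*|\le D_*(\hat\theta)$. Therefore
$$V\ge\frac\eta5D_*^2-b_0\ge\frac\eta{10}D^2-2b_0 .$$
By Lemma 9, we can choose $C_1$ so that $2b_0\le C_1\Lambda=b$ with probability at least $1-\delta/3$. On this event, (1) holds.

**The denominator of $\kappa$.** We follow [10, Lem. 8.1]. Condition (A.3) forces $\Pi(B)>0$. Let $\bar w$ be the average of $w_\theta$ under $\Pi(\cdot\mid B)$. The sum $\sum_l\bar w(Y_l)$ has mean and variance at most $\Lambda$. By Chebyshev's inequality, it is at most $(1+\sqrt{3/\delta})\Lambda$ with probability at least $1-\delta/3$. Jensen's inequality and (7) at the anchor then give
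$$\int e^{-V}d\Pi\ge e^{U(\hat\theta)-U(\theta^*)}\,\Pi(B)\,e^{-\sum_l\bar w(Y_l)}\ge\Pi(B)\,e^{-b_0-(1+\sqrt{3/\delta})\Lambda}.$$

**The numerator of $\kappa$.** From $D^2\ge D_*^2/2-D_*(\hat\theta)^2$ we get
$$\int e^{b-cD^2/8}d\Pi\le e^{b+b_0}\int e^{-cD_*^2/16}d\Pi .$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, independence gives $\mathbb E\,e^{-cD_*(\theta)^2/16}\le e^{-cn\rho(\theta)^2/32}$. Splitting $\Theta$ into the shells $(j-1)\epsilon\le\rho<j\epsilon$ and applying (A.3),
$$\mathbb E\int e^{-cD_*^2/16}d\Pi\le\Pi(B)\sum_{j\ge1}\big(ej\,e^{-c(j-1)^2/32}\big)^\Lambda\le\Pi(B)\Big(\sum_{j\ge1}ej\,e^{-c(j-1)^2/32}\Big)^\Lambda .$$
The last series is finite and depends only on $\eta$. By Markov's inequality, the integral is at most $3/\delta$ times this bound with probability at least $1-\delta/3$.

None of the three events depends on the anchor. On their intersection, $\kappa\le e^{C_2\Lambda}$. ∎

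### D.1 Proof of Lemma 9: The midpoint criterion is bounded

We use the following maximal inequality [21, Lem. 3.4.3]. Let $\|g\|_{\rm B}^2=2P(e^{|g|}-1-|g|)$. Suppose $\|g\|_{\rm B}\le r$ on a class $\mathcal G$, and let $\mathcal J=\int_0^r\sqrt{1+\log N(u)}\,du$, where $N(u)$ is the bracketing number of $\mathcal G$ for $\|\cdot\|_{\rm B}$. Then
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_l(g(Y_l)-Pg)\Big|\le C\sqrt n\,\mathcal J\Big(1+\frac{\mathcal J}{r^2\sqrt n}\Big).$$

The function $\chi$ is increasing, $2^{-1/2}$-Lipschitz, and at least $2^{-1/2}$. Hence $g=|\log\chi(q)-\log\chi(q')|$ satisfies
$$2(e^g-1-g)\le(e^g-1)^2\le(q-q')^2 .$$
It follows that $\|\lambda_\theta\|_{\rm B}\le\|q_\theta-1\|_2$. It also follows that nonnegative $L^2$ brackets for $q_\theta$ map to $\|\cdot\|_{\rm B}$ brackets for $\lambda_\theta$ of no greater width. Applying (A.2) with $r=2^j\epsilon$ gives, for $j\ge0$,
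$$\mathbb E\sup_{\|q_\theta-1\|_2\le2^j\epsilon}\Big|\sum_l(\lambda_\theta(Y_l)-P\lambda_\theta)\Big|\le C\,2^j\Lambda. \tag{8}$$

Next, $\log\chi\le\chi-1=\frac12(\chi^2-1)-\frac12(\chi-1)^2$. Convexity of $\chi$ gives $|\chi(q)-1|\ge(1-2^{-1/2})|q-1|\ge|q-1|/4$. By (A.1), therefore,
$$P\lambda_\theta\le-\|q_\theta-1\|_2^2/32 .$$
On the shell $2^{j-1}\epsilon<\|q_\theta-1\|_2\le2^j\epsilon$, this gives $nP\lambda_\theta\le-4^j\Lambda/128$. Markov's inequality and (8), applied to the central ball and to each shell, yield
$$\mathbb P(Z>x\Lambda)\le\frac Cx+\sum_{j\ge1}\frac{C\,2^j}{x+4^j/128}\le\frac C{\sqrt x}.\qquad∎$$

## E Proof of Theorem 5: Data size and mixing time add

By Markov's inequality, $\Gamma^2\le(2A+8)n/\delta$ with probability at least $1-\delta$. On this event, $\Gamma h\le C$, $\beta\le C\log n$, and $m\le C\log^2n$. Intersect it with the events of Theorems 4 and 3. Since $km=n$, we obtain $\mathrm{cost}(K)\le Ce^{C_2\Lambda}n$ and $\tilde V\le V$. Multiplying by the two bounds of Theorem 2, with $1/k=m/n$, proves the claims. ∎

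## F Proof of Proposition 6: Singular and nonsmooth models

Constants here depend on the model. Let $e_\theta=p_\theta/p_{\theta^*}-1$ in case 1. In the other cases, let $e_\theta=g_\theta-g_{\theta^*}$ and $F=1$. Write $r(\theta)=\|e_\theta\|_2$ and $\|e\|_F=\sup|e|/F$. The case $r\equiv0$ is trivial.

We will verify (A.1), the comparisons
$$r(\theta)\le C\min\{\rho(\theta),\|q_\theta-1\|_2\},\qquad\max\{Pw_\theta,Pw_\theta^2\}\le Cr(\theta)^2, \tag{9}$$
and, for all $s>0$ and $x\in(0,1]$,
$$\Pi(r\le2s)\le C\,\Pi(r\le s),\qquad N_{[]}\big(xs,\{q_\theta:r(\theta)\le s\}\big)\le(C/x)^C. \tag{10}$$
By (9), $\{\rho\le t\epsilon\}\subseteq\{r\le Ct\epsilon\}$ and $\{r\le\epsilon/C\}\subseteq B$. Iterating the first part of (10) then gives (A.3) for any sufficiently large $\Lambda$. The second part, with (9), gives (A.2) with constant $\Lambda$. In case 4 the bracketing bound will carry an extra logarithm.

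**Analytic families.** In cases 1 and 2, $r^2$ is real-analytic near $\Theta$. We use two consequences of Hironaka's resolution of singularities [23, Chs. 2, 6, and 7].

- As $s\downarrow0$, the volume of $\{\theta\in\Theta:r(\theta)\le s\}$ is comparable to $s^\alpha\log^j(1/s)$ for some $\alpha>0$ and integer $j\ge0$.
- The set $\Theta$ is covered by the images of $[-1,1]^d$ under finitely many analytic maps $\phi$, each satisfying $r(\phi(u))\asymp|u^\gamma|$ for some multi-index $\gamma$. By compactness, the charts can be taken small enough that the power series of $e_{\phi(u)}$ converges in $\|\cdot\|_F$ near the cube.

The first fact gives the doubling bound in (10). By the second, every $L^2(P)$ linear functional of $e_{\phi(u)}$ is $O(|u^\gamma|)$. The coefficients of monomials not divisible by $u^\gamma$ therefore vanish almost everywhere. After discarding a null set, $e_{\phi(u)}=u^\gamma a(u)$, where $a$ is bounded and Lipschitz in $\|\cdot\|_F$.

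It follows that $\|e_\theta\|_F\le Cr(\theta)$. Moreover, $\{e_\theta:r(\theta)\le s\}$ lies in finitely many sets $\{t\,a(u):|t|\le Cs,\ u\in[-1,1]^d\}$. It thus has an $xs$-net in $\|\cdot\|_F$ of size at most $(C/x)^{d+1}$.

**Case 1.** Condition (A.1) holds with $\eta=1$. Since $1+e_\theta\ge1/F$,
$$|w_\theta-w_{\theta'}|\le F^2\|e_\theta-e_{\theta'}\|_F,\qquad|q_\theta-q_{\theta'}|\le F^{3/2}\|e_\theta-e_{\theta'}\|_F .$$
The first inequality gives $G=CF^2$ and $Pw_\theta^2\le Cr(\theta)^2$. The second turns the net into the brackets required by (10). Since $Pe_\theta=0$,
$$Pw_\theta=P\big(e_\theta-\log(1+e_\theta)\big)\le P\frac{e_\theta^2}{1+e_\theta}\le Cr(\theta)^2PF^3 .$$
Finally, $|e_\theta|\le CFr(\theta)$ lets us fix $F_0$ with $\|e_\theta\mathbf 1\{F>F_0\}\|_2\le r(\theta)/2$ for all $\theta$. On $\{F\le F_0\}$, the quantities $|e_\theta|$, $\min\{|w_\theta|,1\}$, and $|q_\theta-1|$ are comparable. This completes (9).

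**The quantile loss and case 2.** In cases 2–4, $e_\theta$ is uniformly bounded and uniformly Lipschitz in $\theta$, and $|w_\theta-w_{\theta'}|\le|e_\theta-e_{\theta'}|$. Hence $G$ is constant. If $\Phi_X$ is the conditional distribution function of the noise, then
$$\mathbb E[w_\theta\mid X]=\int_0^{e_\theta(X)}(\Phi_X(t)-\tau)\,dt\asymp e_\theta(X)^2 .$$
Let $\tau_0=\min\{\tau,1-\tau\}$. When $e_\theta(X)\ne0$, the noise has the opposite sign with conditional probability at least $\tau_0$, and then $|w_\theta|\ge\tau_0|e_\theta(X)|$. Thus $Pw_\theta\asymp Pw_\theta^2\asymp r(\theta)^2$.

Because $w_\theta$ is bounded, a small fixed $\eta$ gives
$$Pe^{-\eta w_\theta}\le1-\eta Pw_\theta+\eta^2Pw_\theta^2\le1,$$
and (9) follows as well. Brackets for $e_\theta$ yield brackets for $q_\theta$ of comparable width. Case 2 now follows from the analytic bounds above.

**Case 3.** Write $g_\theta(x)=\sum_j\varsigma_j(v_j^\top x)_+$, where $v_j=|a_j|b_j$ and $\varsigma_j\in\{\pm1\}$ is a sign of $a_j$. Suppose $g_\theta=g_{\theta^*}$. Matching the gradient jumps across the $H$ distinct kink hyperplanes gives $\varsigma_j=\varsigma_j^*$ and $v_j=\pm v_j^*$ after a permutation. Flipping a nonempty set of the $v_j^*$ adds a linear function, which is nonzero by linear independence. So $r$ vanishes only at permutations of $(\varsigma^*,v^*)$.

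At these points the $L^2$ derivative in the direction $(\xi_j)$ is
$$\sum_j\varsigma_j\mathbf 1\{v_j^\top x>0\}\,\xi_j^\top x .$$
It is injective, since each neuron is the only active one on some open cone. By compactness, $r$ is comparable to the distance from $(\varsigma,v)$ to this finite set. As $g_\theta$ is Lipschitz in $v$ in supremum norm, the bracketing bound follows.

The induced prior density of $v$ is bounded near these points, because $|a_j|$ is bounded away from zero there. It is bounded below near $(\varsigma^*,v^*)$, because $\theta^*$ is interior. Hence $\Pi(r\le s)\asymp s^{pH}$ for small $s$, which gives doubling.

**Case 4.** Here $r^2=a^2t^3/3$. For $s\le1$,
$$\Pi(r\le s)\asymp\int_0^1\min\{1,st^{-3/2}\}\,dt\asymp s^{2/3},$$
which gives doubling.

To bracket $\{e_\theta:r(\theta)\le s\}$ at width $Cxs$, set $t_0=(xs)^{2/3}$. All functions with $t\le t_0$ lie in the single bracket $\pm(X-1+t_0)_+$. Cover $[t_0,1]$ by $Cx^{-1}\log(e/(xs))$ intervals $[t,(1+x)t]$. On each interval $|a|\le Cst^{-3/2}$, and we split this range into $\lceil1/x\rceil$ equal pieces. Within one piece, the functions differ by at most $Cxst^{-1/2}$, and only on a set of probability at most $2t$.

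The bracketing number is therefore at most $Cx^{-2}\log(e/(xs))$. For $s>1$ the bound at $s=1$ applies. The entropy integral in (A.2) is thus at most $Cs\sqrt{\log\log n}$ for all $s\ge n^{-1/2}$ and $n\ge16$, so $\Lambda=C\log\log n$ suffices. ∎
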